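# Halfway Label Calibration: Approaching the Best Linear Classifier From One Positive Example

Claude

*Autonomous unpublished manuscript*

***Abstract*—The large-margin label-calibrated support vector machine (LLSVM) places a boundary in a low-density region with a hat loss, and then pushes it until the predicted class proportion is right. We ask how far the boundary should be pushed when the classes overlap. The answer is halfway: to leading order, the two terms miss the best linear classifier by equal distances on opposite sides. We prove this in every dimension for well-separated, well-conditioned log-concave classes whose shapes are unknown and unrelated. If the best linear classifier has error $\varepsilon$, each term alone loses an explicit constant factor, while the midpoint has error $(1+O(1/\ln\frac1\varepsilon))\varepsilon$. A refinement that needs no class prior reaches $(1+O(1/\ln^2\frac1\varepsilon))\varepsilon$ in polynomial time, from one positive and $\tilde O(d/\varepsilon)$ unlabeled examples. This excess error has optimal order, even among learners given the unlabeled distribution, the prior, and $c\,\varepsilon^{-1}\ln^2\frac1\varepsilon$ labeled examples of each class.**

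***Index Terms*—Hat loss, label calibration, log-concave mixtures, positive and unlabeled learning (PU learning).**

## I. Introduction

POSITIVE and unlabeled learning trains a binary classifier from $p$ positive examples and a set $\mathcal U\subset\mathbb R^d$ of $u$ unlabeled ones. It is typically used when the positive class is a compact concept, such as one type of land cover, and the negative class is too varied to annotate.

The LLSVM of Gong *et al.* [1] extracts two kinds of information from $\mathcal U$. For a linear function $f$, the *hat loss* $\max(1-|f|,0)$, smoothed to $e^{-3f^2}$, draws the boundary toward the valley between the clusters. The *label calibration term* asks that the mean of $\Phi(f)$ be at most the mean label $t$, where $\Phi$ is the arctangent rescaled to $(-1,1)$. The second term is meant to push a biased boundary to the correct one.

When an empty margin separates the classes, the correct boundary both lies in the valley and predicts the right proportion. When the classes overlap, it generally does neither. The valley balances the slopes of the two class densities, calibration balances their tail masses, and the best boundary balances the densities themselves. Labels are an expensive remedy, since only about one example in $1/\varepsilon$ falls in the overlap. We therefore ask: *how far should label calibration push the boundary?*

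Theoretically, we show that full calibration pushes twice as far as it should (Theorem 1). The factor two does not depend on the shapes of the classes, the prior, or the dimension. Algorithmically, we show that the expected hat loss is convex between the clusters, so stochastic gradient descent (SGD) finds the valley. A combination of four shifted calibration terms then cancels the next order of bias (Theorem 6). Finally, we prove that the remaining excess error cannot be reduced by more than a constant factor without many labels (Theorem 7).

## II. Related Work

Distribution-free PU learning with a known prior attains excess error $\delta$ with $\tilde O(d/\delta^2)$ positive examples [2], and this is tight [3]. The bound in [1] likewise decays as $p^{-1/2}$. These results give error $(1+o(1))\varepsilon$ only when $p\gg\varepsilon^{-2}$.

Combining low-density separation with a class-balance constraint goes back to Joachims [4] and Chapelle and Zien [5]. Ben-David *et al.* [6] and Pavlidis *et al.* [7] estimate the minimum-density hyperplane, which they take as the target. In one dimension, the valley, the calibrated point, and the best threshold are the classical mode, p-tile, and minimum-error thresholds of image analysis [8]. That they differ is well known. We have not found the midpoint relation in the literature.

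Mixture models offer another way to save labels. Castelli and Cover [9] show that, for identifiable mixtures, labels are needed only to name the components. Closest to our method, Balasubramanian *et al.* [10] estimate margin risks without labels by assuming Gaussian scores and a known prior. Optimal guarantees are also available for anisotropic Gaussians [11], and for two translates of one rotationally symmetric distribution [12].

Methods that allow arbitrary shapes [13], [14] give much weaker comparisons with the best classifier. For example, Lloyd's algorithm has error $e^{-(1+o(1))\Delta^2/8}$ on $1$-sub-Gaussian classes whose means are $\Delta$ apart [14]. For spherical Gaussians with standard deviations $1$ and $1/4$, this is about $\varepsilon^{0.39}$. We obtain $(1+o(1))\varepsilon$, with the optimal order of the $o(1)$ term, in a nonparametric family that is not identifiable.

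## III. Proposed Method

### A. Model

The two classes have densities $e^{-V_\pm}$, where $V_\pm\in C^2(\mathbb R^d)$ and

$$I\preceq\nabla^2V_\pm\preceq\kappa I. \tag{1}$$

The prior $\pi$ lies in $[\pi_0,1-\pi_0]$, and the class means are $\Delta$ apart. Write $m_+=\pi e^{-V_+}$ and $m_-=(1-\pi)e^{-V_-}$, and let $\varepsilon$ be the least error of a halfspace.

All constants, including those in $O(\cdot)$, $\lesssim$, and $\asymp$, depend only on $\kappa$ and $\pi_0$. Throughout, $\Delta$ exceeds a sufficiently large such constant. Lemma 3 shows that $\Delta^2\asymp\ln(1/\varepsilon)$.

We use orthonormal coordinates $\mathbf x=(z,\mathbf v)\in\mathbb R\times\mathbb R^{d-1}$ in which the class means are within $O(1)$ of $(\pm\Delta/2,\mathbf 0)$. The algorithm finds such coordinates and estimates $\Delta$ to within $O(1)$. No argument is sensitive to this error, so we also call the estimate $\Delta$.

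A *boundary* is an affine function $g(\mathbf v)=b+\mathbf w^\top\mathbf v$, and it predicts $+1$ when $z>g(\mathbf v)$. For a real number $h$, the boundary $g+h$ is a translate of $g$. Define

$$H_\pm(g)=\int m_\pm(g(\mathbf v),\mathbf v)\,d\mathbf v,\qquad R_\pm(g)=\int_0^\infty H_\pm(g\mp h)\,dh .$$

Thus $R_+$ and $R_-$ are the probabilities of a false negative and a false positive. Put

$$H=H_++H_-,\qquad G=R_+-R_-,\qquad R=R_++R_- .$$

For $f=\lambda(z-g(\mathbf v))$ and $\lambda\to\infty$,

$$\lambda\,\mathbb E\max(1-|f|,0)\to H(g),\qquad \mathbb E\,\Phi(f)\to 2\pi-1-2G(g).$$

We study the two terms of [1, Eq. (5)] in this limit. The hat loss then minimizes $H$, and full calibration solves $G=0$, while the goal is to minimize the risk $R$.

To exclude boundaries that miss both clusters, let

$$\mathcal D_c=\{g:\ \|\mathbf w\|\le 1/c,\ |b|\le(1/2-c)\Delta\}.$$

Lemma 3 gives a constant $c_0$ such that the best halfspace is a boundary $g^*\in\mathcal D_{3c_0}$. We optimize over $\mathcal D=\mathcal D_{2c_0}$.

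An idealized calculation motivates the method. Suppose that $H_\pm(g^*+h)=H^*e^{\pm a_\pm h}$. The valley, the best boundary, and the calibrated boundary solve

$$a_+H_+=a_-H_-,\qquad H_+=H_-,\qquad H_+/a_+=H_-/a_-,$$

respectively. The solutions are $h=-s$, $0$, and $s$, where

$$s=\frac{\ln(a_+/a_-)}{a_++a_-}. \tag{2}$$

So the midpoint of the two observable boundaries is correct, whatever the unknown rates $a_\pm$ are.

### B. Optimization

Let $\varphi$ and $\Psi$ be the density and distribution function of $N(0,\sigma^2)$, with $\sigma=\Delta^{-2}$. The loss $\varphi(z-g(\mathbf v))$ is a rescaling of the surrogate $e^{-3f^2}$. Its expectation is

$$\tilde H(g)=\mathbb E_{h\sim N(0,\sigma^2)}H(g+h).$$

Below, SGD means one pass of projected SGD in $(b,\mathbf w)$, with step size $\tau=1/(d\Delta^{10})$, that returns the average iterate. Running it on this loss over $\mathcal D$ gives $g_{\rm hat}$.

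If $t$ is known, let $g_{\rm cal}$ be the lowest translate of $g_{\rm hat}$ whose mean predicted label on $\mathcal U$ is at most $t$. The halfway boundary is $g_{\rm mid}=(g_{\rm hat}+g_{\rm cal})/2$.

### C. Refinement Without $t$

The midpoint corrects the offset of $g_{\rm hat}$ but keeps its small tilt. The following step corrects both.

For $j=0,\dots,3$, let $\hat H_j$ be the sample estimate of $\tilde H(g_{\rm hat}+j/\Delta)$. Following Prony's classical method, solve $\hat H_{j+2}=A\hat H_{j+1}-B\hat H_j$ for $j=0,1$, and let $\hat q_+>\hat q_-$ be the roots of $q^2-Aq+B$. Define

$$\Lambda(q)=\sum_{j=0}^3\lambda_jq^j=\tfrac32\ell(q)-\tfrac12\ell(q)^3,\qquad \ell(q)=\frac{2q-\hat q_+-\hat q_-}{\hat q_+-\hat q_-}. \tag{3}$$

This is the Newton–Schulz polynomial for the sign function [15]. It satisfies $\Lambda(\hat q_\pm)=\pm1$ and $\Lambda'(\hat q_\pm)=0$.

The final loss combines four shifted calibration terms:

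$$\sum_{j=0}^3\lambda_j\,\Psi\big(g(\mathbf v)+j/\Delta-z\big). \tag{4}$$

For a large constant $K$, we run SGD on it over

$$\mathcal B=\{g:\ |b-b_{\rm hat}|\le K/\Delta,\ \|\mathbf w-\mathbf w_{\rm hat}\|\le K/\Delta^2\}.$$

**Algorithm 1: Halfway Calibration and Its Refinement**

**Input:** $\mathcal U$, split into five blocks of size $T=\lfloor u/5\rfloor$; one positive example; $\kappa$ and $\pi_0$; optionally $t$.

1. Take as the $z$-axis the line through the mean of block 1 along its top principal component.
2. On block 2, compute the $\pi_0/2$ and $1-\pi_0/2$ quantiles of $z$. Take their midpoint as the origin and their distance as $\Delta$. Orient the axis so that the positive example has $z>0$.
3. On block 3, compute $g_{\rm hat}$. If $t$ is given, compute $g_{\rm cal}$ on all of $\mathcal U$ and **output** $g_{\rm mid}$.
4. On block 4, compute the coefficients in (3).
5. On block 5, run SGD on (4) over $\mathcal B$ and **output** the result $g_{\rm fin}$.

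Apart from one principal component computation and sorting, the cost is $O(ud)$.

## IV. Theoretical Analyses

We first prove the midpoint law for the population, then the guarantee for Algorithm 1, and finally the lower bound.

### A. Midpoint Law

Let $\mathbb E_\pm$ denote expectation under the *slice* density $m_\pm(g(\mathbf v),\mathbf v)/H_\pm(g)$. Define the centroids and decay rates

$$\mathbf c_\pm(g)=\mathbb E_\pm\mathbf v,\qquad a_\pm(g)=\pm\partial_b\ln H_\pm(g).$$

Write $D_k$ for the derivative with respect to $g$ along an affine function $k$. Then

$$D_kR_\pm=\pm H_\pm\,k(\mathbf c_\pm). \tag{5}$$

Since $D_kR(g^*)=0$ for all $k$, at $g^*$ we have $H_+=H_-=:H^*$ and $\mathbf c_+=\mathbf c_-=:\mathbf c^*$.

Let $a_\pm^*=a_\pm(g^*)$, let $r=a_+^*/a_-^*$, and define $s$ by (2) with these rates. The overlap has width of order $1/\Delta$, so we measure displacements by

$$\|k\|_*=\Delta\big(|k(\mathbf c^*)|+\|\nabla k\|\big).$$

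**Theorem 1.** *Let $\Delta^{-1}\le\eta\le c$ for a small constant $c$. If $d=1$, allow $\Delta^{-2}\le\eta\le c$. Suppose that $g_{\rm hat}\in\mathcal D$ satisfies $H(g_{\rm hat})\le(1+\eta^2)\min_{\mathcal D}H$, and that a translate $g_{\rm cal}$ of it satisfies $|G(g_{\rm cal})|\le\eta\varepsilon$. Then*

$$\|g_{\rm hat}-(g^*-s)\|_*\lesssim\eta,\qquad \|g_{\rm cal}-(g^*+s)\|_*\lesssim\eta. \tag{6}$$

*Moreover,*

$$\frac{R(g_{\rm hat})}{\varepsilon}=\frac{1+r^2}{1+r}\,r^{-\frac r{1+r}}+O(\eta),\qquad \frac{R(g_{\rm cal})}{\varepsilon}=\frac{2}{1+r}\,r^{\frac r{1+r}}+O(\eta), \tag{7}$$

*whereas $R(g_{\rm mid})/\varepsilon=1+O(\eta^2)$.*

The proof uses four lemmas. The first collects standard facts: preservation of strong log-concavity, Gaussian concentration, and the Brascamp–Lieb and Cramér–Rao inequalities.

**Lemma 2** ([16], [17]). *Let $e^{-V}$ be a density with $I\preceq\nabla^2V\preceq\kappa'I$. Its marginal $e^{-W}$ along any unit vector satisfies $1\le W''\le\kappa'$. Every $1$-Lipschitz $F$ satisfies $\Pr(|F-\mathbb EF|>h)\le2e^{-h^2/2}$. The covariance matrix lies between $I/\kappa'$ and $I$.*

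If such a marginal has mean $\mu$, then $\mathbb EW'=0$ and $|W''|\le\kappa'$ give

$$|W'(\mu)|\le\kappa'. \tag{8}$$

**Lemma 3.** *We have $\ln(1/\varepsilon)\asymp\Delta^2$. For some constant $c_0>0$, an optimal halfspace exists and is given by some $g^*\in\mathcal D_{3c_0}$.*

*Proof.* By concentration, $g=0$ has error at most $e^{-\Delta^2/9}$.

Consider any one-dimensional marginal of a class. By (8) and $W''\ge1$, its density at the mean is $\gtrsim1$. Since $W''\le\kappa$, it has mass $\gtrsim e^{-\kappa h^2}$ beyond distance $h\ge0$ on either side of the mean.

Every halfspace has some class mean either on the wrong side or within $\Delta$ of its boundary, so $\varepsilon\gtrsim e^{-\kappa\Delta^2}$. Moreover, a halfspace with error at most $e^{-\Delta^2/9}$ has both points $(\pm\Delta/2,\mathbf 0)$ on the correct side, at distance $\gtrsim\Delta$. Its unit normal therefore has $z$-component $\gtrsim1$, and it belongs to $\mathcal D_{3c_0}$ for small $c_0$. This set is compact, so the optimum is attained. ∎

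**Lemma 4.** *Let $g\in\mathcal D_{c_0}$, let $h\in\mathbb R$, and let $k$ be affine. Put $N_\pm=|k(\mathbf c_\pm)|+\|\nabla k\|$. Quantities without an argument are evaluated at $g$.*

*(a) $a_\pm\asymp\Delta$, and $H_\pm(g+h)=H_\pm e^{\pm a_\pm h-\vartheta h^2}$ for some $\vartheta\in[0,\kappa/2]$. Also, $R_\pm=(1+O(\Delta^{-2}))H_\pm/a_\pm$.*

*(b) The map $h\mapsto\mathbf c_\pm(g+h)$ has first and second derivatives of norm $O(1)$ on $\mathbb R$. Also, $\|\mathbf c_\pm\|\lesssim\Delta$.*

*(c) $D_kH_\pm=H_\pm\big(\pm a_\pm k(\mathbf c_\pm)+O(\|\nabla k\|)\big)$.*

*(d) $D_k^2H_\pm\asymp\Delta^2H_\pm N_\pm^2$ and $D_k^2R_\pm\asymp\Delta H_\pm N_\pm^2$. In particular, $H$ and $R$ are convex on $\mathcal D_{c_0}$.*

*(e) $|D_ka_\pm|+\|D_k\mathbf c_\pm\|\lesssim|k(\mathbf c_\pm)|+\Delta\|\nabla k\|$.*

*Proof.* We treat the positive class and drop the subscript on $\mathbb E$, $\mathbf c$, and $N$. Reflecting $z$ gives the other class.

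Up to the factor $\pi$, the function $b\mapsto H_+$ is the density of $Z=z-\mathbf w^\top\mathbf v$ in the positive class. The mean of $Z$ is $\Delta/2+O(1)$, which exceeds $b$ by an amount $\asymp\Delta$. By Lemma 2,

$$(1+\|\mathbf w\|^2)^{-1}\le-\partial_b^2\ln H_+\le\kappa .$$

Together with (8), this gives $a_+\asymp\Delta$. Taylor's theorem and integration give the rest of (a).

Let $S=\partial_z\ln m_+$, evaluated at $(g(\mathbf v),\mathbf v)$. The Gaussian tails implied by (1) justify differentiating under the integral sign:

$$D_kH_+=H_+\mathbb E[Sk],\qquad D_k^2H_+=H_+\mathbb E[(S^2+\partial_zS)k^2],\qquad D_k^2R_+=H_+\mathbb E[Sk^2], \tag{9}$$

$$D_k\mathbf c=\operatorname{Cov}(\mathbf v,Sk),\qquad D_ka_+=\mathbb E[k\,\partial_zS]+\operatorname{Cov}(S,Sk). \tag{10}$$

In particular, $\mathbb ES=a_+$.

For every real $b$, the negative logarithm of the slice density has Hessian between $I$ and $\kappa(1+\|\mathbf w\|^2)I$. Also, $S$ is $O(1)$-Lipschitz in $\mathbf v$, and $|\partial_zS|\le\kappa$. Writing $\tilde S=S-\mathbb ES$, Lemma 2 gives

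$$\mathbb E\tilde S^4\lesssim1,\qquad \mathbb E(k-k(\mathbf c))^4\lesssim\|\nabla k\|^4,\qquad \mathbb Ek^2\asymp N^2,$$

and $\|\operatorname{Cov}(\mathbf v,F)\|\le(\operatorname{Var}F)^{1/2}$ for every $F$.

Substituting $S=a_++\tilde S$ in (9) and applying the Cauchy–Schwarz inequality proves (c) and (d). The same substitution gives $(\operatorname{Var}(Sk))^{1/2}\lesssim|k(\mathbf c)|+\Delta\|\nabla k\|$, so (10) proves (e).

Finally, $\partial_b\mathbf c=\operatorname{Cov}(\mathbf v,S)$ and $\partial_b^2\mathbf c=\operatorname{Cov}(\mathbf v,\partial_zS+\tilde S^2)$ are $O(1)$ for every $b$. The centroid is the conditional mean of $\mathbf v$ given $Z=b$, so its average over $Z$ is the class mean of $\mathbf v$, which is $O(1)$. Since the centroid is $O(1)$-Lipschitz in $b$ and $|Z-b|$ has mean $O(\Delta)$, we get $\|\mathbf c\|\lesssim\Delta$. ∎

**Lemma 5.** *If $\|g-g^*\|_*=O(1)$, then $g\in\mathcal D$ and*

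$$\mathbf c_\pm=\mathbf c^*+O(1),\qquad a_\pm=a_\pm^*+O(1),\qquad H_\pm\asymp H^*\asymp\Delta\varepsilon .$$

*For every affine $k$, we then have $\Delta N_\pm\asymp\|k\|_*$ and*

$$|D_kR_\pm|\lesssim\varepsilon\|k\|_*,\qquad D_k^2R\asymp\varepsilon\|k\|_*^2,\qquad D_k^2H\asymp H^*\|k\|_*^2. \tag{11}$$

*Proof.* Since $\|\mathbf c^*\|\lesssim\Delta$, we have $|b-b^*|\lesssim1$ and $\|\mathbf w-\mathbf w^*\|\lesssim1/\Delta$. The segment from $g^*$ to $g$ therefore lies in $\mathcal D$.

Move along this segment with velocity $k_0=g-g^*$, and let $\rho=\|\mathbf c_\pm-\mathbf c^*\|$. Then $|k_0(\mathbf c_\pm)|\lesssim(1+\rho)/\Delta$. By Lemma 4(e), the centroid has speed $\lesssim1+\rho$, so Grönwall's inequality gives $\rho\lesssim1$. By (c) and (e), both $\ln H_\pm$ and $a_\pm$ then change by $O(1)$. Part (a) gives $H^*\asymp\Delta\varepsilon$.

The bound $\rho\lesssim1$ implies $\Delta N_\pm\asymp\|k\|_*$. Now (11) follows from (5) and (d). ∎

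*Proof of Theorem 1.* Note that $|s|\lesssim1/\Delta$. For $|h|\lesssim1/\Delta$, Lemma 4 shows that at $g^*+h$,

$$H_\pm=(1+O(\Delta^{-2}))H^*e^{\pm a^*_\pm h},\qquad a_\pm=(1+O(\Delta^{-2}))a_\pm^*,\qquad \mathbf c_\pm=\mathbf c^*+O(\Delta^{-1}). \tag{12}$$

*The valley.* Put $g_0=g^*-s$. Since $a_+^*e^{-a_+^*s}=a_-^*e^{a_-^*s}$, the main terms in Lemma 4(c) cancel at $g_0$. Hence

$$|D_kH(g_0)|\lesssim H^*\big(|k(\mathbf c^*)|/\Delta+\|\nabla k\|\big)\lesssim\eta H^*\|k\|_* .$$

When $d=1$ the gradient term is absent, which permits $\eta\ge\Delta^{-2}$.

Let $g_0+k$ be the point of the segment $[g_0,g_{\rm hat}]$ with $\|k\|_*=\min(1,\|g_{\rm hat}-g_0\|_*)$. Convexity gives $H(g_0+k)\le(1+\eta^2)H(g_0)$. Taylor's theorem and (11) then give

$$\|k\|_*^2\lesssim\eta\|k\|_*+\eta^2 .$$

Thus $\|k\|_*\lesssim\eta$. Since $\eta$ is small, $\|k\|_*<1$ and $g_0+k=g_{\rm hat}$. This proves the first half of (6).

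*The calibrated boundary.* By Lemma 4(a) and (12), for $|h|\lesssim1/\Delta$,

$$R_\pm(g^*+h)=(1+O(\Delta^{-2}))\,H^*e^{\pm a_\pm^*h}/a_\pm^* . \tag{13}$$

The two main terms agree at $h=s$, so $|G(g^*+s)|\lesssim\varepsilon\Delta^{-2}$. The boundary $g_1=g_{\rm hat}+2s$ is within $O(\eta)$ of $g^*+s$, so (11) gives $|G(g_1)|\lesssim\eta\varepsilon$.

The function $h\mapsto G(g_1+h)$ is increasing on $\mathbb R$. Its derivative is $H(g_1+h)$, which is $\asymp\Delta\varepsilon$ for $|h|\le1/\Delta$. Therefore $g_{\rm cal}=g_1+O(\eta/\Delta)$, which completes (6).

*The risks.* By (13),

$$\frac{R(g^*+h)}{\varepsilon}=\frac{e^{a_+^*h}+re^{-a_-^*h}}{1+r}+O(\Delta^{-2}).$$

Taking $h=\mp s$ and using (6) and (11) proves (7). Averaging the two relations in (6) gives $\|g_{\rm mid}-g^*\|_*\lesssim\eta$. Since $g^*$ is stationary for $R$, (11) gives $R(g_{\rm mid})-\varepsilon\lesssim\eta^2\varepsilon$. ∎

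Both constants in (7) exceed one unless $r=1$. They are about $1.12$ and $1.21$ at $r=4$, and the second tends to $2$ as $r\to\infty$.

The case $r>1$ is the usual PU situation, in which the negative class is the more diffuse one. The valley then predicts too many positives, and the one-sided constraint of [1] pushes in the right direction but twice too far. When $r<1$, that constraint is inactive and leaves the bias in place.

### B. Generalization Bound

**Theorem 6.** *Let $u\ge d\Delta^{13}/\varepsilon$. With probability at least $0.9$, Algorithm 1 satisfies*

$$R(g_{\rm fin})\le\Big(1+\frac{C}{\ln^2(1/\varepsilon)}\Big)\varepsilon$$

*and, if $t$ is the mean of the true labels in $\mathcal U$,*

$$R(g_{\rm mid})\le\Big(1+\frac{C}{\ln(1/\varepsilon)}\Big)\varepsilon .$$

We use the standard inequality for projected SGD, which follows by telescoping squared distances and does not require a convex objective. Suppose that the stochastic gradient at $g$ has mean $\nabla F(g)$ and second moment at most $M(g)$, and that the convex domain has diameter $L$. Then, for every $g^\circ$ in the domain,

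$$\frac1T\sum_{i=1}^T\mathbb E\,D_{g_i-g^\circ}F(g_i)\le\frac{L^2}{2\tau T}+\frac{\tau}{2T}\sum_{i=1}^T\mathbb EM(g_i). \tag{14}$$

*Proof of Theorem 6.* The proof uses at most ten events. We choose the constants so that each fails with probability at most $0.01$. When analyzing a fresh block, we condition on the earlier ones.

*1) Coordinates.* Let $\boldsymbol\mu_\pm$ be the class means. The mixture covariance is $\pi(1-\pi)(\boldsymbol\mu_+-\boldsymbol\mu_-)(\boldsymbol\mu_+-\boldsymbol\mu_-)^\top$ plus a matrix of norm at most one.

The centered mixture is $O(\Delta)$-sub-Gaussian. Its sample covariance therefore has error $O(\Delta^2\sqrt{d/T})=O(1)$ in operator norm [18], and its sample mean has error $O(1)$. By the Davis–Kahan theorem [18], the chosen axis makes an angle $O(\Delta^{-2})$ with $\boldsymbol\mu_+-\boldsymbol\mu_-$. Both class means are thus within $O(1)$ of the axis.

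By Lemma 2, the $z$-coordinate of each class is within $O(1)$ of its mean with probability at least $1-\pi_0/8$. Hence the two empirical quantiles are within $O(1)$ of the two means. The positive example gives the wrong orientation with probability $e^{-\Omega(\Delta^2)}$.

*2) The hat loss.* Lemma 4(a) gives $\tilde H=(1+O(\Delta^{-2}))H$ on $\mathcal D_{c_0}$.

We next check that $\tilde H$ is convex on $\mathcal D$. For $|h|\le1/\Delta$, Lemma 4 gives $D_k^2H_\pm(g+h)\gtrsim\Delta^2H_\pm N_\pm^2$. For all $h$, (9) and Lemma 4(a) and (b) give

$$D_k^2H_\pm(g+h)\ge-Ce^{C\Delta|h|}(1+h^2)H_\pm N_\pm^2 .$$

After averaging over $h\sim N(0,\Delta^{-4})$, the positive contribution dominates.

On the slice at $g+h$ we have $\mathbb E_\pm(1+\|\mathbf v\|^2)\lesssim d\Delta^2(1+h^2)$. The second moment of the stochastic gradient is therefore at most

$$Cd\Delta^2\int\varphi'(h)^2(1+h^2)H(g+h)\,dh\lesssim d\Delta^8\tilde H(g).$$

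We exploit this self-bounding property as in [19]. Applying (14) with $L\lesssim\Delta$ and using convexity,

$$(1-O(\Delta^{-2}))\,\mathbb E\tilde H(g_{\rm hat})\le\min_{\mathcal D}\tilde H+O(\varepsilon/\Delta).$$

Theorem 1, applied to an exact minimizer, and Lemma 5 give $\min_{\mathcal D}H\asymp\Delta\varepsilon$. Markov's inequality applied to $\tilde H(g_{\rm hat})-\min_{\mathcal D}\tilde H$ now shows that $g_{\rm hat}$ meets the hypothesis of Theorem 1 with $\eta=O(1/\Delta)$.

*3) The midpoint.* Let $\hat R_\pm$ be the empirical versions of $R_\pm$ on $\mathcal U$. The mean predicted label is exactly $t-2(\hat R_+-\hat R_-)$. The relative deviation bounds for VC classes [20] give, simultaneously for all halfspaces,

$$|\hat R_\pm-R_\pm|\lesssim\sqrt{R_\pm\chi}+\chi,\qquad \chi=\frac du\ln\frac ud\lesssim\varepsilon\Delta^{-11}.$$

Let $g'$ be the translate of $g_{\rm hat}$ with $G(g')=0$. By Theorem 1 and Lemma 5, $\pm G(g'\pm\Delta^{-2})\asymp\varepsilon/\Delta$, and the sampling error at these two boundaries is $O(\varepsilon\Delta^{-5})$. By monotonicity, $g_{\rm cal}$ lies between them. Thus $|G(g_{\rm cal})|\lesssim\varepsilon/\Delta$, and Theorem 1 gives $R(g_{\rm mid})\le(1+O(\Delta^{-2}))\varepsilon$.

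*4) The coefficients.* Put $q_\pm=e^{\pm a_\pm^*/\Delta}$, so that $q_\pm\asymp1$ and $q_+-q_-\asymp1$. Since $\varphi\lesssim\Delta^2$, each $\hat H_j$ has relative variance $O(\Delta/(\varepsilon T))$. Chebyshev's inequality and Lemmas 4(a) and 5 give

$$\hat H_j=(1+O(\Delta^{-1}))\big(H_+q_+^j+H_-q_-^j\big),$$

where $H_\pm=H_\pm(g_{\rm hat})\asymp H^*$.

Without the error factor, Prony's system has solution $A=q_++q_-$ and $B=q_+q_-$. Its entries are $\asymp H^*$ in absolute value, and its determinant has absolute value $H_+H_-(q_+-q_-)^2\asymp(H^*)^2$. The system is therefore well conditioned, and the roots are well separated. Hence $\hat q_\pm=q_\pm+O(1/\Delta)$ and $\lambda_j=O(1)$.

*5) The final loss.* By (6) and $\|\mathbf c^*\|\lesssim\Delta$, the set $\mathcal B$ contains $g^*$ when $K$ is large. Every $g\in\mathcal B$ satisfies $\|g-g^*\|_*\lesssim1$, so Lemma 5 applies throughout $\mathcal B$.

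Let $F$ be the expectation of (4). Then

$$D_kF(g)=\sum_\pm\sum_{j=0}^3\lambda_j\,\mathbb E_{h\sim N(j/\Delta,\sigma^2)}\Big[H_\pm(g+h)\,k\big(\mathbf c_\pm(g+h)\big)\Big].$$

Put $\bar q_\pm=e^{\pm a_\pm(g)/\Delta}$ and $k_\pm'=\nabla k^\top\partial_b\mathbf c_\pm=O(N_\pm)$. By Lemma 4(a) and (b), the bracket equals

$$H_\pm e^{\pm a_\pm h}\big[k(\mathbf c_\pm)+hk'_\pm+O\big(h^2(1+|h|)N_\pm\big)\big].$$

Its Gaussian average is $H_\pm\bar q_\pm^{\,j}\big[k(\mathbf c_\pm)+jk'_\pm/\Delta+O(\Delta^{-2}N_\pm)\big]$. Summing over $j$,

$$D_kF=\sum_\pm H_\pm\Big[\Lambda(\bar q_\pm)k(\mathbf c_\pm)+\frac{\bar q_\pm\Lambda'(\bar q_\pm)}{\Delta}k'_\pm+O(\Delta^{-2}N_\pm)\Big].$$

Lemma 5 gives $\bar q_\pm=\hat q_\pm+O(1/\Delta)$. Hence $\Lambda(\bar q_\pm)=\pm1+O(\Delta^{-2})$ and $\Lambda'(\bar q_\pm)=O(1/\Delta)$. Comparing with (5),

$$D_kF=D_kR+O(\varepsilon\Delta^{-2}\|k\|_*). \tag{15}$$

Thus a loss that uses no labels has nearly the same gradient as the classification error.

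Take $k=g-g^*$. Convexity and (11) give $D_kR(g)\ge R(g)-\varepsilon\gtrsim\varepsilon\|k\|_*^2$. Completing the square in (15),

$$D_{g-g^*}F(g)\ge\tfrac12\big(R(g)-\varepsilon\big)-O(\varepsilon\Delta^{-4}).$$

The calculation in part 2, with $\varphi$ in place of $\varphi'$, gives $M\lesssim d\Delta^5\varepsilon$. The diameter of $\mathcal B$ is $O(1/\Delta)$. The right side of (14) is therefore $O(\varepsilon\Delta^{-5})$, and convexity of $R$ yields

$$\mathbb ER(g_{\rm fin})-\varepsilon\lesssim\varepsilon\Delta^{-4}.$$

Markov's inequality and Lemma 3 finish the proof. ∎

### C. Lower Bound

**Theorem 7.** *Let $\kappa\ge3$. For every $d$ and every large $\Delta$, there are two models satisfying (1), with $\pi=1/2$, the same $\varepsilon$, and the same unlabeled distribution, for which the following holds. Give a learner this distribution and at most $c\,\varepsilon^{-1}\ln^2(1/\varepsilon)$ labeled examples of each class. Then, in one of the two models, its classifier has error at least $(1+c/\ln^2(1/\varepsilon))\varepsilon$ with probability at least $1/4$.*

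*Proof.* We use Le Cam's two-point method. Start from the classes $N((\pm\Delta/2,\mathbf 0),I/2)$. Their weighted $z$-densities are $m_\pm(z)=m_0e^{\pm\Delta z-z^2}$. We perturb these and keep $\mathbf v$ independent of $z$ and of the label.

Fix a smooth even function $\psi$ supported in $[-2,2]$, with $\psi=1$ on $[-1,1]$ and $\int\psi=0$. For $\iota\in\{-1,1\}$ and $\delta=c_1\Delta^{-2}$, set

$$m_\pm^\iota(z)=m_\pm(z)\pm\iota\,\delta\,m_0\,\psi(\Delta z).$$

The prior, the class means, and the mixture are unchanged. Each density changes by a factor $1+O(\delta)$, and the second derivative of its logarithm changes by $O(\delta\Delta^2)$. Hence (1) holds for small $c_1$.

We have

$$m_+^\iota-m_-^\iota=2m_0\big(e^{-z^2}\sinh(\Delta z)+\iota\delta\psi(\Delta z)\big).$$

This function is increasing for $|\Delta z|\le1$ and has the sign of $z$ elsewhere. The Bayes classifier is therefore a halfspace. Its error is $\varepsilon\asymp m_0/\Delta$, and by reflection it is the same in both models.

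On the interval $|\Delta z|\le\delta/4$ we have $\iota(m_+^\iota-m_-^\iota)\ge\delta m_0$. So the excess errors of any classifier in the two models sum to at least $\delta^2m_0/(2\Delta)\asymp\varepsilon\Delta^{-4}$.

For either class, the $\chi^2$ divergence between the models is $O(\delta^2m_0/\Delta)=O(\varepsilon\Delta^{-4})$. With at most $c'\Delta^4/\varepsilon$ examples per class, the two sample distributions are within total variation $1/2$. The two events that the excess error is below $\delta^2m_0/(4\Delta)$ in model $\iota$ are disjoint. Hence one of them has probability at most $3/4$ under its own model. Lemma 3 converts $\Delta^4$ into $\ln^2(1/\varepsilon)$. ∎

With enough unlabeled data, the minimax relative excess error is therefore $\Theta(1/\ln^2(1/\varepsilon))$ in every dimension, for every $1\le p\le c\,\varepsilon^{-1}\ln^2(1/\varepsilon)$. When $d=1$, Theorem 1 with $\eta=\Delta^{-2}$ shows that the population midpoint already attains this order.

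## V. Numerical Illustration

The effect is visible at ordinary error rates. Take positives from $N(0,1)$ and negatives from $N(-10,4^2)$, with $\pi=1/2$. Solving the defining equations of the population boundaries gives Table I.

TABLE I: Boundaries for Two Overlapping Gaussians

| Boundary | Position | Error | Ratio to optimum |
|---|---|---|---|
| Hat loss (valley) | $-3.11$ | $2.17\%$ | $1.19$ |
| Full calibration | $-2.00$ | $2.28\%$ | $1.24$ |
| Halfway calibration | $-2.56$ | $1.83\%$ | $1.002$ |
| Best threshold | $-2.51$ | $1.83\%$ | $1$ |

## VI. Conclusion

For overlapping classes, the hat loss and label calibration have opposite biases of equal leading size, so the boundary should be pushed halfway. Cancelling the next order of bias gives a polynomial-time method that uses one positive example and has minimax-optimal excess error up to a constant factor.

Our results concern the two terms of LLSVM in their large-norm limit, before the Jensen relaxation used for training in [1]. They require well-separated classes satisfying (1), and we have not optimized the constants or the power of $\Delta$ in the sample size. Nonlinear boundaries and classes with several clusters remain open.
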